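# ORDER-OPTIMAL SIMULATED ANNEALING ON ROUGH GAUSSIAN LANDSCAPES WITH KNOWN OPTIMUM VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a reversible annealing algorithm whose temperature and step radius are both set by the gap between the current value and the optimum value. The objective is a Gaussian field on a cube of fixed dimension $d$ with a known roughness index $H\in(0,1)$, for instance fractional Brownian motion. Suppose that the optimum value is known and that the reciprocal $\gamma$ of the temperature weight satisfies $2d/H<\gamma<2d/H+1$. Then the mean number of steps needed for accuracy $\varepsilon$ is $O(\log(1/\varepsilon))$, and no algorithm with the same information achieves a smaller order. Outside the closure of this interval the mean grows as a power of $1/\varepsilon$, whose exponent we determine. If the optimum value is unknown, a version based on the record value succeeds with any fixed probability below one, at the cost of an extra power of $\log\log(1/\varepsilon)$.

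SIMULATED ANNEALING; CONTINUOUS GLOBAL OPTIMIZATION; FRACTIONAL BROWNIAN MOTION; HITTING TIME

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 90C26; SECONDARY 60G22, 60K37

## 1. Introduction

The subject of this paper is the speed of simulated annealing (SA) on functions which have local minima at every scale. Section 2 describes the algorithm and the closest earlier results. The new results are in Sections 3 and 4, and the Gaussian estimates behind them are in the appendix.

SA was proposed for combinatorial problems in [13], and the cooling schedules that make it converge on a finite set were characterized in [11]. On continuous domains, convergence was proved in [1] for candidates drawn from the whole feasible set. Locatelli [14] obtained convergence with candidates drawn from a ball of fixed radius. Away from the optimum, his temperature equals the gap between the current value and the optimum value, or the record value if the optimum is unknown. A similar rule had been tried in [3].

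Three questions are raised but not answered in [14]. What is gained by taking local steps? What is the effect of multiplying the gap by a weight? On which functions does SA perform best?

We answer these for a reversible variant of that algorithm in which the radius also follows the gap. The objectives are rough Gaussian fields of known index, a class that contains the Wiener process, the classical random model of global optimization. With the optimum value known, there is an explicit interval of weights for which the mean time to reach accuracy $\varepsilon$ is $O(\log(1/\varepsilon))$. Beyond either end of the interval it is a power of $1/\varepsilon$ (Theorem 1). The logarithmic order cannot be improved by any method, even one that stores all its observations (Theorem 2). Thus a Markov chain that remembers only its current point is optimal up to a constant factor. With the record in place of the optimum value, we obtain a nearly logarithmic bound that holds with prescribed probability (Theorem 3). The dimension is fixed throughout.

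## 2. Annealing controlled by the gap

Let $X=[0,1]^d$, let $|\cdot|$ be the maximum norm and let $\mu$ be Lebesgue measure. For a continuous objective $f$ we write

$$f^*=\min_X f,\qquad g=f-f^*,\qquad B_\varepsilon=\{x\in X: g(x)\le\varepsilon\}.$$

The algorithm has parameters $H\in(0,1)$ and $\gamma>0$, and it uses an estimate $u(x)\ge 0$ of the gap $g(x)$. Put $R(x)=u(x)^{1/H}$. A step from $x_k$ is as follows.

1. Draw $y$ uniformly from the ball of centre $x_k$ and radius $R(x_k)$.
2. Reject $y$ if $y\notin X$ or $|y-x_k|>R(y)$.
3. Otherwise accept $y$ with probability $\min\{1,(u(x_k)/u(y))^\gamma\}$.
4. Set $x_{k+1}=y$ if $y$ is accepted, and $x_{k+1}=x_k$ if not.

Each step costs at most one evaluation of $f$. When $u=g$, the probability in item 3 for an ascent equals $\exp(-(f(y)-f(x_k))/c_k)$ for a temperature $c_k$ between $g(x_k)/\gamma$ and $g(y)/\gamma$. So $1/\gamma$ plays the role of the weight suggested in [14]. Item 3 is the Metropolis rule for $\log u$, a transformation studied in [6] and [7].

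Item 2 discards moves that cannot be undone, including some improving ones, as in Hastings' rule [12]. If $p(x,y)$ is the density of accepted moves and $\pi(x)=u(x)^{d/H-\gamma}$, then

$$\pi(x)p(x,y)=2^{-d}\max\{u(x),u(y)\}^{-\gamma}\,\mathbf 1\{|x-y|\le \min(R(x),R(y))\}. \tag{1}$$

Hence the transition kernel $P$ is reversible for the measure $\pi(x)\,dx$, also written $\pi$, whose mass may be infinite. We put

$$b=\gamma-2d/H,\qquad\text{so that}\qquad \pi=u^{-d/H-b}.$$

We now recall what is known about speed. Sorkin [19] proved that SA needs time polynomial in $1/\varepsilon$ on a class of fractal functions. Hitting time bounds for SA with a known optimum value are given in [15]. A diffusion whose variance is a regularized power of the gap is shown in [9] to converge at an algebraic rate on smooth functions with a nondegenerate minimum.

Other methods have been analysed on the Wiener process, without knowledge of $f^*$. They reach every polynomial rate [5], and $O(\log^2(1/\varepsilon))$ evaluations suffice on average for accuracy $\varepsilon$ with probability $1-\varepsilon$ [10]. These methods maintain a growing partition of the interval. In the same setting the mean error after $n$ evaluations is at least of order $\exp(-Cn/\log n)$ [4]. The question for us is whether annealing can compete with such methods.

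## 3. The algorithm with a known optimum value

We make the following assumptions.

1. The objective is the restriction to $X$ of a continuous centred Gaussian field on $\mathbb R^d$ with $f(0)=0$ and
$$\mathbf E(f(x)-f(y))^2=\int |e^{i\omega\cdot(x-y)}-1|^2s(\omega)\,d\omega .$$
2. The density $s$ is even and, for some $c_0,C_0>0$ and for the value of $H$ used by the algorithm,
$$c_0(1+|\omega|)^{-d-2H}\le s(\omega)\le C_0|\omega|^{-d-2H}. \tag{2}$$
3. The point $x_0$ is uniform on $X$ and independent of $f$.

Examples are Lévy's fractional Brownian fields and, after subtracting the value at the origin, the Ornstein–Uhlenbeck process and the Matérn fields of smoothness below one.

The symbols $\mathbf P$ and $\mathbf E$ refer to the field and the algorithm together, while $\mathbf E_x$ refers to the chain started at $x$ with $f$ fixed. Positive constants $c,C$ may depend on $d,H,c_0,C_0,\gamma$ and on auxiliary exponents, but never on the accuracy or the scale. We always take $\varepsilon<1/2$.

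**Theorem 1.** *Let Assumptions 1–3 hold and take $u=g$. Let $\tau_\varepsilon$ be the first $k$ with $x_k\in B_\varepsilon$.*

(i) *If $2d/H<\gamma<2d/H+1$, then*
$$\mathbf E\tau_\varepsilon\le \mathbf E\,\#\{k\ge0: x_k\notin B_\varepsilon\}\le C\log(1/\varepsilon),$$
*and $x_k$ converges almost surely to the global minimizer.*

(ii) *For every $\gamma>0$,*
$$\lim_{\varepsilon\to0}\frac{\log\mathbf E\tau_\varepsilon}{\log(1/\varepsilon)}=\max\Big\{\frac{2d}{H}-\gamma,\ 0,\ \gamma-\frac{2d}{H}-1\Big\}. \tag{3}$$

For the Wiener process the radius is the square of the gap, and the interval is $4<\gamma<5$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is $c>0$ such that, for all small $\varepsilon$, the following is true. Any algorithm, possibly randomized, which is told $f^*$ and evaluates $f$ at no more than $c\log(1/\varepsilon)$ adaptively chosen points of $X$ evaluates a point of $B_\varepsilon$ with probability at most $1/2$.*

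Theorem 2 is proved in the appendix. For Theorem 1 we need a description of the landscape at each scale. Put $\varepsilon_j=2^{-jH}$ and define the layers

$$X_0=\{g>\varepsilon_1\},\qquad X_j=\{\varepsilon_{j+1}<g\le\varepsilon_j\}\quad(j\ge1).$$

Let $\mathcal Q_j$ be the family of closed dyadic cubes of side $2^{-j}$ in $X$, and let $\mathcal N_j$ consist of those that meet $B_{\varepsilon_j}$. For a cube $Q$, let $3Q$ be the concentric cube with three times the side. We use three quantities.

- $N_j$ is the number of cubes in $\mathcal N_j$.
- $A_j$ is the least number $A\ge1$ such that
$$|f(x)-f(y)|\le A\varepsilon_j(2^j|x-y|)^{H/2}\quad\text{for all } Q\in\mathcal N_j \text{ and } x,y\in 3Q\cap X. \tag{4}$$
- $D_j$ is the least $k\in\{0,\dots,j-1\}$ for which $B_{\varepsilon_{j-k}}$ contains the convex hull of $B_{\varepsilon_j}$. If there is none, $D_j=j$.

Thus $D_j$ bounds the number of layers that must be climbed on the way from $X_j$ to the optimum. Put $K_j=\max(N_j,A_j)$.

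**Lemma 1.** *Under Assumptions 1 and 2 the minimizer $x^*$ is almost surely unique. For all $j,k\ge0$, all integers $p\ge1$ and every $q\in(0,1)$,*
$$\mathbf EK_j^p\le(Cp)^p,\qquad \mathbf P(D_j\ge k)\le C_q2^{-qHk}.$$
*In particular $\mathbf P(K_j>t)\le Ce^{-ct}$.*

The proof is in the appendix. What matters is that the bounds do not depend on $j$. For the Wiener process, a first moment bound on the number of near-optimal grid points was obtained in [10] from the Brownian meander.

Lemma 1 gives $\mathbf E\mu(B_\varepsilon)\le C\varepsilon^{d/H}$. Consequently any algorithm whose candidates have a uniformly bounded density, as in [14], needs at least $c\varepsilon^{-d/H}$ steps on average, whatever its temperatures.

The next lemma concerns a fixed objective. Its proof adapts the series bound for the resistance of an electrical network (see [17]).

**Lemma 2.** *Let $f$ be continuous with all $K_i$ finite. Let $J\ge0$, and let $u$ be continuous with*
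$$\tfrac12\min(g,1)\le u\le\max(g,\varepsilon_J). \tag{5}$$
*Let $\tau$ be the hitting time of $B=B_{\varepsilon_{J+1}}$. Put $m=1+\lceil1/H\rceil$ and $\nu=\gamma+6d/H+1$. Then, for $0\le j\le J$ and $x\in X$,*
$$\mathbf E_x\#\{k<\tau:x_k\in X_j\}\le CK_j^\nu\sum_{i=j-D_j}^{J+m}K_i^\nu\,2^{(j-i)Hb}. \tag{6}$$
*The constant depends only on $d$, $H$ and an upper bound for $\gamma$.*

*Proof.* For $0\le i\le J+m$, divide each cube of $\mathcal N_i$ into equal closed cubes of side $2^{-i}/\lceil(16K_i)^{2/H}\rceil$. Call those that meet $X_i$ the cells of level $i$. They cover $X_i$, and there are at most $CK_i^{1+2d/H}$ of them.

By (4), $f$ oscillates by at most $\varepsilon_i/16$ on a cell $F$ of level $i$. Hence $g\ge\varepsilon_i/4$ on $F$. Also $g\le2\varepsilon_i$ on $F$ if $i\ge1$, and $g\le K_0$ if $i=0$. With (5) we obtain

$$\varepsilon_i/8\le u\le CK_i\varepsilon_i\ \text{ on }F,\qquad cK_i^{-2d/H}\varepsilon_i^{d/H}\le\mu(F)\le\varepsilon_i^{d/H}. \tag{7}$$

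Suppose that cells $F,F'$ of levels $i\le i'$ intersect. The bounds on $g$ give $\varepsilon_{i'}\ge\varepsilon_i/8$. In particular, no point belongs to more than $C$ cells. Moreover $R\ge2^{-i}64^{-1/H}$ on $F\cup F'$, and this exceeds the diameter of $F\cup F'$. So the indicator in (1) equals one there.

Write $\bar w_F$ for the Lebesgue mean of a bounded function $w$ over $F$, and put $\nu_0=\gamma+4d/H$. By (1), (7) and Jensen's inequality,

$$(\bar w_F-\bar w_{F'})^2\le C\big(K_i^{\nu_0}\varepsilon_i^b+K_{i'}^{\nu_0}\varepsilon_{i'}^b\big)\int_F\!\int_{F'}\pi(x)p(x,y)(w(x)-w(y))^2\,dy\,dx. \tag{8}$$

Now fix a cell $F$ of level $j$ and a number $z\in(0,1)$, and let

$$w(x)=\mathbf E_x\sum_{k<\tau}z^k\,\mathbf 1_F(x_k).$$

This function is bounded, vanishes on $B$, and satisfies $w=\mathbf 1_F+zPw$ outside $B$. Since $\pi(X\setminus B)<\infty$, reversibility and (7) give

$$\mathcal E:=\tfrac12\iint\pi(x)p(x,y)(w(x)-w(y))^2\,dy\,dx=\int w(w-Pw)\,d\pi\le\int_Fw\,d\pi\le CK_j^{d/H}\varepsilon_j^{-b}\,\bar w_F .$$

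Follow the segment from a point of $F\cap X_j$ towards a minimizer, stopping when $g$ first equals $\varepsilon_{J+m}$. By the definition of $D_j$, this piece lies in the layers $X_i$ with $j-D_j\le i\le J+m$. It is connected, so there is a sequence of distinct cells of these levels, each meeting the next, which starts with $F$ and ends with a cell of level $J+m$. On the last cell $g\le2\varepsilon_{J+m}\le\varepsilon_{J+1}$, so $w=0$ there.

Apply (8) along the sequence. The Cauchy–Schwarz inequality and the bounded overlap of the cells give

$$\bar w_F^{\,2}\le C\rho\,\mathcal E,\qquad\text{where}\quad \rho=\sum_{i=j-D_j}^{J+m}K_i^\nu\varepsilon_i^b .$$

Therefore $\bar w_F\le CK_j^{d/H}\varepsilon_j^{-b}\rho$.

It remains to pass from the mean to the supremum. By the strong Markov property, $\sup_Xw=\sup_Fw$. By (7), we have $p(x,y)\ge\alpha/\mu(F)$ on $F\times F$, with $\alpha=cK_j^{-\nu_0}$. Thus

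$$\sup w\le1+\alpha\bar w_F+(1-\alpha)\sup w .$$

Since $\varepsilon_j^{-b}\rho\ge1$, it follows that $\sup w\le\alpha^{-1}+\bar w_F\le CK_j^{\nu_0}\varepsilon_j^{-b}\rho$. Let $z\uparrow1$ and sum over the cells of level $j$. ∎

The last ingredient, also proved in the appendix, says that a deep false valley is not too rare. Let $W=[0,\frac14]^d$ and $W'=[\frac34,1]^d$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and fix $H'\in(0,H)$ and $\theta\in(0,1)$. With probability at least $c\varepsilon^{1/\theta}$ the following all hold: $g\ge1$ outside $W\cup W'$; $\varepsilon<\min_Wg\le2\varepsilon$; and $f$ is $H'$-Hölder on $X$ with constant at most $C$.*

*Proof of Theorem 1.* We begin with the upper bounds. Lemma 1 and Hölder's inequality show that, for every $q\in(0,1)$ and every integer $k\le j$,

$$\mathbf E\big[K_j^\nu K_{j-k}^\nu\mathbf 1\{D_j\ge k\}\big]\le C2^{-qH\max(k,0)}.$$

The choice $u=g$ satisfies (5) for every $J$. Averaging (6) therefore gives

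$$\mathbf E\,\#\{n<\tau_{\varepsilon_{J+1}}:x_n\in X_j\}\le C\sum_{k=-J-m}^{0}2^{kHb}+C\sum_{k=1}^{j}2^{kH(b-q)} . \tag{9}$$

If $0<b<1$, take $q\in(b,1)$. The right side is then bounded independently of $j$ and $J$. Almost surely no iterate equals $x^*$, so $\tau_{\varepsilon_{J+1}}\to\infty$ as $J\to\infty$. Hence the whole trajectory spends a mean time at most $C$ in each layer. The complement of $B_\varepsilon$ is covered by $O(\log(1/\varepsilon))$ layers, which gives the bound in (i). It follows that $g(x_k)\to0$, and so $x_k\to x^*$, almost surely.

For general $b$, choose $J$ with $\varepsilon_{J+1}\le\varepsilon<\varepsilon_J$ and sum (9) over $j\le J$. We obtain

$$\mathbf E\tau_\varepsilon\le C(J+1)^2\varepsilon^{-\max(-b,\,0,\,b-q)}.$$

Letting $q\uparrow1$ gives the upper bound in (3). The lower bound is immediate when $0\le b\le 1$, because $\mathbf P(\tau_\varepsilon\ge1)\to1$.

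Suppose next that $b<0$. Choose $a>0$ so that the event $G=\{a\le g(x_0)\le1/a\}$ has probability at least $3/4$. Given $f$, the law of $x_0$ restricted to $G$ is at most $C\pi$. By invariance, so is the law of every $x_k$ restricted to $G$. Thus (1) gives

$$\mathbf P(G,\ x_k\notin B_\varepsilon,\ x_{k+1}\in B_\varepsilon)\le C\varepsilon^{-\gamma}\varepsilon^{d/H}\,\mathbf E\mu(B_\varepsilon)\le C\varepsilon^{-b}.$$

For $\varepsilon<a$ we deduce that $\mathbf P(\tau_\varepsilon\le n)\le\frac14+Cn\varepsilon^{-b}$. Hence $\mathbf E\tau_\varepsilon\ge c\varepsilon^{b}$.

Finally suppose that $b>1$. Take $\varepsilon$ small and fix $f$ as in Lemma 3, so that $B_\varepsilon\subset W'$. Put $F=W\cap B_{3\varepsilon}$ and $U=\{g\ge1/2\}$. Hölder continuity gives $\mu(F)\ge c\varepsilon^{d/H'}$, and therefore

$$\pi(F)\ge c\varepsilon^{d/H'-d/H-b}.$$

A chain started in $F$ reaches $B_\varepsilon$, by Lemma 2, and it must visit $U$ first. Indeed, its first exit from $W$ either lands outside $W'$, where $g\ge1$, or has length at least $1/2$, and then it starts from a point with $g\ge2^{-H}$. The chain killed on $B_\varepsilon$ is reversible, so

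$$\int_U\mathbf E_x\#\{k<\tau_\varepsilon:x_k\in F\}\,\pi(dx)=\int_F\mathbf E_y\#\{k<\tau_\varepsilon:x_k\in U\}\,\pi(dy)\ge\pi(F).$$

The density of $\pi$ is at most $C$ on $U$, whence $\mathbf E[\tau_\varepsilon\mid f]\ge c\pi(F)$. By Lemma 3,

$$\mathbf E\tau_\varepsilon\ge c\varepsilon^{1/\theta+d/H'-d/H-b}.$$

Letting $\theta\uparrow1$ and $H'\uparrow H$ completes the proof. ∎

The two ends of the interval have different causes. For $b<0$ the chain is too hot to descend through the layers. For $b>1$ it is too cold: a false valley within $\varepsilon$ of the optimum has probability about $\varepsilon$ and costs about $\varepsilon^{-b}$ steps. The second effect is due to rare landscapes. It resembles the trapping of strongly biased walks on random trees with leaves [16].

## 4. The algorithm with the record value

We keep Assumptions 1–3, but $f^*$ is no longer available. As in [14], we use the record $f_k^*=\min_{i\le k}f(x_i)$ together with a decreasing floor for the temperature.

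Given $\varepsilon,\delta\in(0,1/2)$, let $L$ be the least integer with $2\varepsilon_L\le\varepsilon$, and put

$$\lambda=\log(L/\delta)>1,\qquad \gamma=2d/H+1/\lambda .$$

The algorithm runs through stages $J=0,\dots,L-1$, each starting where the previous one stopped. If $r_J$ is the record at the start of stage $J$, that stage uses

$$u(x)=\max\{f(x)-r_J,\ \varepsilon_J\}. \tag{10}$$

The stage lasts at least $n$ steps, where $n$ is chosen below. It then ends as soon as $f(x_k)\le f_k^*+\varepsilon_{J+1}$, and in any case after $2n$ steps. Constants in this section depend only on $d,H,c_0,C_0$.

By Lemma 1 and a union bound, with probability at least $1-\delta/2$,

$$K_i\le C\lambda\quad\text{and}\quad D_i\le C\lambda\qquad\text{for all } i\le L+m. \tag{11}$$

We call stage $J\ge1$ well started if $r_J\le f^*+\varepsilon_J$ and its first point lies in $B_{2\varepsilon_J}$. Stage 0 always counts as well started. For $J=L$ the term refers to the final state of the algorithm.

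**Lemma 4.** *There is an integer $n\le C\lambda^{16d/H+8}$, not depending on $f$ or $J$, with the following property. If $f$ satisfies (11) and stage $J<L$ is well started, then stage $J+1$ is well started with conditional probability at least $1-e^{-\lambda}/2$.*

*Proof.* The function (10) satisfies (5). This is clear for $J=0$. For $J\ge1$ we have $u\ge\max(g-\varepsilon_J,\varepsilon_J)\ge g/2$.

We may use Lemma 2 with $\nu=8d/H+2$. Since $b=1/\lambda$, (6) and (11) show that the mean time in any one layer before hitting $B=B_{\varepsilon_{J+1}}$ is at most $C\lambda^{2\nu+1}$, from any starting point.

Let $\ell=\lceil C_1\lambda^2\rceil$, where $C_1\ge1/H$ will be chosen last. Let $V$ be the time spent in the layers $X_j$ with $\max(J-\ell,0)\le j\le J$ before hitting $B$. Then $\sup_x\mathbf E_xV\le\Lambda:=\lceil C\ell\lambda^{2\nu+1}\rceil$. By Markov's inequality and the strong Markov property, $V\ge2\Lambda i$ has probability at most $2^{-i}$. We take $n=2\Lambda\lceil5\lambda\rceil$. Then $V\ge n$ has probability at most $e^{-\lambda}/6$ from any starting point.

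The higher layers form the set $O=\bigcup_{j<J-\ell}X_j$, which is empty unless $J>\ell$. In that case the first point $x$ of the stage lies outside $O$. Since $u\ge\varepsilon_J$ everywhere and $u(x)\le2\varepsilon_J$,

$$\frac{p(x,y)}{\pi(y)}=\frac{p(y,x)}{\pi(x)}\le C\varepsilon_J^b .$$

By invariance of $\pi$ and induction, $P^k(x,\cdot)$ is at most the unit mass at $x$ plus $Ck\varepsilon_J^b\pi$. Also $\pi(X_j)\le CN_j\varepsilon_j^{-b}$, so that $\varepsilon_J^b\pi(O)\le C\lambda^22^{-\ell H/\lambda}$. The probability of a visit to $O$ within $2n$ steps is therefore at most

$$Cn^2\lambda^22^{-C_1H\lambda}.$$

For a large enough constant $C_1$, this is at most $e^{-\lambda}/6$ for all $\lambda>1$.

Let the chain of stage $J$ run for the full $2n$ steps. Outside an event of probability $e^{-\lambda}/2$, it visits $B$ during both time intervals $[0,n)$ and $[n,2n)$. The first visit brings the record down to at most $f^*+\varepsilon_{J+1}$. The stopping test is met at the second visit, if not earlier. So the stage ends at a point with $g\le2\varepsilon_{J+1}$, as required. ∎

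**Theorem 3.** *Let Assumptions 1–3 hold and let $\varepsilon,\delta\in(0,1/2)$. With $n$ as in Lemma 4, the record algorithm stops after at most*
$$C\log(1/\varepsilon)\,\Big[\log\frac{C\log(1/\varepsilon)}{\delta}\Big]^{16d/H+8}$$
*steps, and its final point lies in $B_\varepsilon$ with probability at least $1-\delta$.*

*Proof.* There are at most $2nL$ steps. The probability that (11) fails, or that one of the $L$ stages fails, is at most $\delta/2+Le^{-\lambda}/2=\delta$. Otherwise the final point lies in $B_{2\varepsilon_L}\subset B_\varepsilon$. ∎

## 5. Conclusion

We have analysed an annealing algorithm in which the gap controls both the temperature and the size of the steps, on rough Gaussian fields of known index. In Section 3, with the optimum value known, we found the growth exponent of the mean hitting time for every weight. Inside an explicit interval of weights this time is logarithmic, and optimal in order among all algorithms. In Section 4 we showed that the record can replace the optimum value, at a fixed confidence level, with the loss of a power of $\log\log(1/\varepsilon)$.

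At the two endpoints of the interval we have found only the exponent, not the exact order. We have not studied how the constants grow with the dimension, and the power in Theorem 3 has not been optimized. Our proofs use reversibility, so they do not cover rules that accept every descent.

## Appendix. Proofs of Lemma 1, Lemma 3 and Theorem 2

Assumptions 1 and 2 are in force. They imply $\mathbf Ef(v)^2\le C|v|^{2H}$.

We use the Cameron–Martin formula [2] in the following form. Let $\xi$ be in the closed linear span of the variables $f(x)$. Put $h(x)=\mathbf E[\xi f(x)]$ and $\|h\|^2=\mathbf E\xi^2$, and write $\xi=\xi_h$. Then, for every measurable set $E$ of functions,

$$\mathbf P(f+h\in E)=\mathbf E\big[\mathbf 1_E(f)\,e^{\xi_h-\|h\|^2/2}\big]. \tag{12}$$

Applying this to $h$ and $-h$, and using the Cauchy–Schwarz inequality, we get

$$\mathbf P(f\in E)^2\le e^{\|h\|^2}\,\mathbf P(f+h\in E)\,\mathbf P(f-h\in E). \tag{13}$$

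Such two-sided shifts go back to [18], and they are applied to minimizers in a random environment in [8].

All our sets $E$ are invariant under the addition of constants. Up to an additive constant, every smooth $h$ of compact support is an admissible shift, with $\|h\|^2\le C\int|\hat h|^2/s$. If $h=\varepsilon_j\psi(2^j\,\cdot)$ with $j\ge0$, then (2) and a change of variable give

$$\|h\|^2\le C\int(1+|\zeta|)^{d+2H}|\hat\psi(\zeta)|^2d\zeta\le C\sum_{|\alpha|\le d+2}\int|\partial^\alpha\psi|^2 .$$

For $Q\in\mathcal Q_j$, let $\psi_Q$ be a smooth function with values in $[0,1]$, equal to one on $Q$ and supported in the interior of $3Q$. We take all of these to be rescaled translates of one function. For $\mathcal S\subset\mathcal Q_j$ put

$$h_{\mathcal S}=\varepsilon_j\Big(1-\prod_{Q\in\mathcal S}(1-\psi_Q)\Big),\qquad h_Q=\varepsilon_j\psi_Q .$$

Then $0\le h_{\mathcal S}\le\varepsilon_j$. This function equals $\varepsilon_j$ on the cubes of $\mathcal S$, and it vanishes on every cube of $\mathcal Q_j$ that touches none of them. The supports of the $\psi_Q$ have bounded overlap, so the preceding estimate gives

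$$\|h_{\mathcal S}\|^2\le C\,\#\mathcal S. \tag{14}$$

For $a\ge1$, let $N_j(a)$ be the number of cubes of $\mathcal Q_j$ that meet $B_{a\varepsilon_j}$. With the convention $N_i=1$ for $i\le0$, passing to ancestors gives

$$N_j(a)\le2^{kd}N_{j-k},\qquad k=\lceil H^{-1}\log_2a\rceil . \tag{15}$$

**Lemma 5.** *For all $j\ge0$ and all integers $p\ge1$, we have $\mathbf EN_j^p\le(Cp)^p$.*

*Proof.* Consider a $p$-tuple of cubes of $\mathcal Q_j$, and let $\mathcal S$ be the set of its entries. Let $E$ be the set of functions $\phi$ such that $\min_Q\phi\le\min_X\phi+\varepsilon_j$ for all $Q\in\mathcal S$. The sum of $\mathbf P(f\in E)$ over all tuples is $\mathbf EN_j^p$. We apply (13) with $h=3h_{\mathcal S}$.

If $f-h\in E$, then every cube of $\mathcal S$ meets $B_{4\varepsilon_j}$. For a given $f$, this holds for at most $N_j(4)^p$ tuples.

If $\phi=f+h\in E$, then for every $Q\in\mathcal S$,

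$$\min_X\phi-3\varepsilon_j\le f^*\le\min_Qf\le\min_X\phi-2\varepsilon_j .$$

So $\mathcal S\subset\mathcal N_j$. On a cube that touches no member of $\mathcal S$ we have $f=\phi\ge f^*+2\varepsilon_j$, and hence $N_j\le3^dp$. For a given $f$, this case therefore holds for at most $(3^dp)^p$ tuples.

Take square roots in (13), sum over tuples and use the Cauchy–Schwarz inequality. With (14) and (15) this gives

$$(\mathbf EN_j^p)^2\le e^{Cp}(3^dp)^p\,\mathbf EN_j(4)^p\le(Cp)^p\,\mathbf EN_{j-k}^p,\qquad k=\lceil2/H\rceil .$$

The claim follows by induction on $j$. ∎

For a family $Y=(Y_Q)_{Q\in\mathcal Q_j}$ of random variables, define the seminorm

$$\|Y\|_{j,p}=\Big(\mathbf E\sum_{Q\in\mathcal N_j}|Y_Q|^p\Big)^{1/p}.$$

**Lemma 6.** *Let $a\ge1$. For each $Q\in\mathcal Q_j$, let $\xi_Q$ be in the closed linear span of the field, with variance at most one. Suppose that each function $x\mapsto\mathbf E[\xi_Qf(x)]$ oscillates by at most $a\varepsilon_j$ on $X$. Then $\|\xi\|_{j,p}\le C(p+\log a)$ for all integers $p\ge1$.*

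*Proof.* Let $h$ be the shift associated with $\xi_Q$. If $Q$ belongs to the family $\mathcal N_j$ of $f+h$ or of $f-h$, then $Q$ meets the set $B_{(1+a)\varepsilon_j}$ of $f$. By (12), (15) and Lemma 5,

$$\mathbf E\sum_{Q\in\mathcal N_j}e^{|\xi_Q|}\le2e^{1/2}\,\mathbf EN_j(1+a)\le e^t,\qquad\text{where } t=C+\frac dH\log a.$$

Now use $|\xi_Q|\le t+(|\xi_Q|-t)^+$, the bound $\mathbf EN_j\le C$, and the inequality $(y^+)^p\le p!\,e^y$. ∎

The next lemma uses an average over a one-parameter shift, in the manner of Wegner's estimate [20].

**Lemma 7.** *Let $\theta\in(0,1)$, $j\ge0$ and $0<\eta\le1$. The probability that some $Q\in\mathcal Q_j$ contains a minimizer while $B_{\eta\varepsilon_j}\not\subset3Q$ is at most $C\eta^\theta$.*

*Proof.* Let $E_Q$ be the set of functions $\phi$ that attain their minimum over $X$ in $Q$ and satisfy

$$Y_Q(\phi):=\varepsilon_j^{-1}\Big(\inf_{X\setminus3Q}\phi-\min_Q\phi\Big)\in[0,\eta].$$

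It suffices to bound $\sum_Q\mathbf P(f\in E_Q)$.

We have $Y_Q(f+th_Q)=Y_Q(f)-t$. If $t\ge0$ and $f+th_Q\in E_Q$, then $t$ lies in an interval of length $\eta$ determined by $f$ and $Q$. Also $f$ then attains its minimum in $Q$, because $h_Q$ is maximal there. Thus

$$\sum_Q\int_0^1\mathbf P(f+th_Q\in E_Q)\,dt\le\eta\,\mathbf EN_j\le C\eta .$$

Since $\int_0^1e^{ty}dt\ge c/(1+|y|)$, formulas (12) and (14) give

$$\sum_Q\mathbf E\big[\mathbf 1_{E_Q}(f)\,(1+|\xi_{h_Q}|)^{-1}\big]\le C\eta .$$

By Hölder's inequality and Lemmas 5 and 6,

$$\sum_Q\mathbf P(f\in E_Q)\le(C\eta)^\theta\Big(\mathbf E\sum_{Q\in\mathcal N_j}(1+|\xi_{h_Q}|)^{\theta/(1-\theta)}\Big)^{1-\theta}\le C\eta^\theta .\qquad ∎$$

*Proof of Lemma 1.* Uniqueness follows from Lemma 7 by letting $\eta\to0$ for each $j$. Lemma 5 bounds $N_j$, so it remains to treat $A_j$ and $D_j$.

Put $\Delta(x,v)=f(x+2v)-2f(x+v)+f(x)$. Its variance is at most $C|v|^{2H}$. For every $z$,

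$$|\mathbf E[\Delta(x,v)f(z)]|\le\int|e^{i\omega\cdot v}-1|^2\,|e^{i\omega\cdot z}-1|\,s(\omega)\,d\omega\le C|v|^{2H}.$$

For any deterministic points $x_Q$, Lemma 6 therefore gives

$$\|\Delta(x_Q,v)\|_{j,p}\le C|v|^H\big(p+\log^+(2^j|v|)\big).$$

Since $H<1$, the telescoping identity

$$f(x+v)-f(x)=-\sum_{k\ge0}2^{-k-1}\Delta(x,2^kv)$$

holds in every $L^p$. It follows that $\|f(x_Q+v)-f(x_Q)\|_{j,p}\le Cp|v|^H$ whenever $|v|\le3\cdot2^{-j}$.

Let $Z_{Q,k}$ be the largest absolute increment of $f$ between neighbouring points of the grid of mesh $3\cdot2^{-j-k}$ in $3Q$. There are at most $C2^{kd}$ such pairs, so

$$\|Z_{\cdot,k}\|_{j,p}\le Cp\,\varepsilon_j2^{kd/p-kH}.$$

The usual dyadic chaining gives

$$A_j\le1+C\varepsilon_j^{-1}\max_{Q\in\mathcal N_j}\sum_{k\ge0}2^{kH/2}Z_{Q,k}.$$

For $p\ge4d/H$ the series of seminorms converges, and $\mathbf EA_j^p\le(Cp)^p$. Smaller $p$ follow by monotonicity of $L^p$ norms.

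For $D_j$, fix $\kappa\in(0,1)$ and $1\le k<j$. Put $l=j-k+\lceil\kappa k\rceil$, and let $Q\in\mathcal Q_l$ contain $x^*$. If $B_{\varepsilon_j}\subset3Q$, then (4) gives $g\le2A_l\varepsilon_l$ on the convex hull of $B_{\varepsilon_j}$. If also $2A_l\le2^{\kappa kH}$, then $D_j\le k$. Applying Lemma 7 at level $l$ with $\eta=\varepsilon_j/\varepsilon_l$, we get

$$\mathbf P(D_j>k)\le C2^{-\theta(1-\kappa)kH}+C\exp(-c2^{\kappa kH}).$$

It remains to choose $\theta$ and $\kappa$ with $\theta(1-\kappa)\ge q$. ∎

*Proof of Lemma 3.* By Kolmogorov's continuity theorem, there is $a\ge1$ such that $f$ is $H'$-Hölder on $X$ with constant $a$, with probability at least $1/2$. On this event the oscillation of $f$ on $X$ is at most $a$.

Let $Q=[0,\frac18]^d$ and $Q'=[\frac78,1]^d$. For $0\le t\le3a$ put

$$\phi_t=f-2a\psi_{Q'}-t\psi_Q .$$

On the event above, $\min_{W'}\phi_t$ lies in $[f^*-2a,f^*-a]$, while $\phi_t\ge f^*$ on $X\setminus(W\cup W')$. The difference $\min_W\phi_t-\min_{W'}\phi_t$ is 1-Lipschitz in $t$. It is at least $1$ at $t=0$ and at most $0$ at $t=3a$. It therefore lies in $(\varepsilon,2\varepsilon]$ for a set of $t$ of measure at least $\varepsilon$.

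Let $E$ be the set of functions with the three properties in the lemma. We have shown that $\int_0^{3a}\mathbf P(\phi_t\in E)\,dt\ge\varepsilon/2$. By (12) and Hölder's inequality, $\mathbf P(\phi_t\in E)\le C\,\mathbf P(f\in E)^\theta$ uniformly in $t$. The lemma follows. ∎

*Proof of Theorem 2.* By conditioning on its random choices, we may take the algorithm to be deterministic. Since $f^*=-g(0)$, we may add the origin as a first evaluation point and suppose that the algorithm sees only values of $g$. It can then be run on any continuous function, and its choices are unaffected by additive constants. Suppose that it uses $n$ points and succeeds with probability at least $1/2$.

Let $G_j$ be the set of functions for which some evaluation point is at a distance between $2^{-j}$ and $24\cdot2^{-j}$ from a minimizer. Since $x^*$ is unique, $\sum_j\mathbf P(f\in G_j)\le Cn$. It is therefore enough to find constants $a\ge 1$ and $c>0$ such that

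$$\mathbf P(f\in G_j)\ge c\qquad\text{whenever } j\ge4 \text{ and } \varepsilon_j\ge a\varepsilon. \tag{16}$$

We do this by moving the minimizer without changing the minimum value.

Put $r=2^{-j}$. For each $Q\in\mathcal Q_j$, choose a translate $Q'\in\mathcal Q_j$ of $Q$ by $\pm5r$ in the first coordinate. Let $\hat Q\in\mathcal Q_{j-3}$ be the ancestor of $Q$, and put $Z=3\hat Q\cap X$. Then $3Q'\cap X\subset Z$.

Let $h=(a+1)h_{Q'}$ and $h'=2^{-3H}h_{\mathcal S}$, where $\mathcal S$ consists of the cubes of $\mathcal Q_{j-3}$ that meet $\hat Q$. Thus $h'=\varepsilon_j$ on $Z$, and both functions vanish at distance greater than $24r$ from any given point of $Q$. Define

$$t(\phi)=\varepsilon_j^{-1}\Big(\min_Z\phi-\min_Z(\phi-h)\Big)\in[0,a+1],\qquad T\phi=\phi-h+t(\phi)h' .$$

Let $E_Q$ be the set of functions $\phi\notin G_j$ such that:

- $\phi$ has a unique minimizer, and it lies in $Q$;
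- $\phi$ oscillates by at most $a\varepsilon_j$ on $Z$;
- some evaluation point is within $24r$ of the minimizer.

Take $\phi\in E_Q$. Then $t(\phi)\ge1$. So $T\phi$ has the same minimum value as $\phi$, and all its minimizers lie in $3Q'$.

Let $z$ be the first evaluation point within $24r$ of the minimizer of $\phi$. Since $\phi\notin G_j$, this distance is less than $r$. All earlier observations are the same for $\phi$ and $T\phi$, so the run on $T\phi$ also evaluates $z$. The distance from $z$ to any point of $3Q'$ is between $2r$ and $8r$. Hence $T\phi\in G_j$.

Next we compare probabilities. The value $t(\phi)$ is unchanged when a multiple of $h'$ is added to $\phi$. So $t(f)$ is a function of $f-\xi_{h'}h'/\|h'\|^2$, which is independent of $\xi_{h'}$. Conditionally on this component, shift the Gaussian variable $\xi_{h'}$, and then apply (12) to the fixed shift $-h$. For every measurable set $E$, and with $t=t(f)$, this yields

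$$\mathbf P(f\in E)=\mathbf E\Big[\mathbf 1_E(Tf)\exp\big(\xi_h-t\xi_{h'}-\tfrac12\|th'-h\|^2\big)\Big].$$

By (14), there is $c_a>0$, independent of $j$ and $Q$, such that

$$\mathbf P(f\in G_j,\ x^*\in3Q')\ge c_a\,\mathbf P\big(f\in E_Q,\ |\xi_{h_{Q'}}|+|\xi_{h'}|\le a\big). \tag{17}$$

Now take $a$ large. By Lemmas 1, 6 and 7, outside an event of probability $1/4$ every cube $Q\in\mathcal Q_j$ containing $x^*$ satisfies three conditions: $f$ oscillates by at most $a\varepsilon_j$ on $Z$; $|\xi_{h_{Q'}}|+|\xi_{h'}|\le a$; and $B_\varepsilon\subset3Q$. If in addition the algorithm succeeds and $f\notin G_j$, then $f\in E_Q$.

A point belongs to $3Q'$ for a bounded number of cubes $Q$. Summing (17) over $Q$ therefore gives

$$C\,\mathbf P(f\in G_j)\ge c_a\big(\tfrac14-\mathbf P(f\in G_j)\big).$$

This proves (16). Hence $n\ge c\log(1/\varepsilon)$ for small $\varepsilon$, and the theorem follows on decreasing $c$. ∎
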